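\documentclass{elsart}
\usepackage{amssymb,amsfonts}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\begin{frontmatter}
\title{A Cauchy--Schwarz Proof of Audenaert's Determinantal Inequality
from Diffusion Tensor Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of Audenaert's inequality
\[
|\det(Q_1+U^*Q_2)|\le\det(Q_1+Q_2),
\]
where $Q_1$ and $Q_2$ are positive semidefinite and $U$ is any unitary polar
factor of $Q_2Q_1$. It consists of two applications of the Cauchy--Schwarz
inequality for determinants. The inequality
$\det(I+A\#B)\le\det(I+A^{1/2}B^{1/2})$ for the geometric mean of positive
semidefinite matrices follows by substitution.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In diffusion tensor imaging one measures a covariance matrix at each point of a
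grid, and fills in the gaps by joining neighbouring matrices $D_1$ and $D_2$ by a
path of positive semidefinite matrices. A path along which the determinant grows
large makes the image swell, so it is useful to compare the determinants that
different paths produce \cite{dryden,zhou}.

Write $|X|=(X^*X)^{1/2}$ and $Q_i=D_i^{1/2}$, and let $U$ be a \emph{unitary polar
factor} of $Q_2Q_1$, that is, a unitary matrix with $Q_2Q_1=U|Q_2Q_1|$.
The Euclidean root metric and the Procrustes metric lead, respectively, to the paths
\[
D_H(p)=|pQ_1+(1-p)Q_2|^2,\qquad D_S(p)=|pQ_1+(1-p)U^*Q_2|^2 .
\]
Audenaert \cite{aud} proved that $\det D_S(p)\le\det D_H(p)$ for $0\le p\le1$.

His proof converts the problem into one about the matrix geometric mean $A\#B$, and
solves that by means of the log-majorisation of eigenvalues
\be
\lambda(A\#B)\prec_{\log}\lambda(A^{1/2}B^{1/2}). \label{eq:logmaj}
\ee
He derives (\ref{eq:logmaj}) from the monotonicity of the mean, the Ando--Hiai
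inequality and antisymmetric tensor powers, and returns to determinants through
Schur's criterion for isotone functions. Relation (\ref{eq:logmaj}) is also
contained in a result of Matharu and Aujla \cite{matharu}, which rests on Furuta's
inequality. The later generalisations of the determinantal inequality by Lin
\cite{lin} and Dinh \cite{dinh} again go through log-majorisation, as does the
recent related work of Ghabries \cite{ghabries}.

The simplest earlier route known to us, and the closest to ours, is the proof of
(\ref{eq:logmaj}) by Bhatia and Grover \cite[(18)--(23)]{BG}, who follow an idea
of Lee \cite{lee}. They write $A\#B=A^{1/2}WB^{1/2}$ with $W$ unitary, and use
twice the operator norm inequality $\|XY\|\le\|YX\|$, valid when $XY$ is
Hermitian. This bounds $\|A\#B\|^2$ by $\|A\#B\|$ times the largest eigenvalue of
$A^{1/2}B^{1/2}$, and one factor cancels. To reach Audenaert's theorem from there
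one still needs the tensor powers, the passage from log-majorisation to
$\det(I+\cdot)$, and the conversion from the mean back to $Q_1$ and $Q_2$.

Our proof has the same pattern of two estimates and a cancellation. The new point
is that both estimates can be made on the determinants of the original problem, with
$\det(Q_1+U^*Q_2U)$ as the intermediate quantity. The three further stages then
disappear, and no inequality for norms, eigenvalues or matrix means is needed.

\section{Main Result}

Throughout, matrices are complex and of size $n\times n$ unless stated otherwise,
and $X\ge0$ means that $X$ is positive semidefinite. The following is Theorem~1 of
\cite{aud}, with the singular case made explicit.

\begin{theorem}\label{th:main}
Let $Q_1,Q_2\ge0$, and let $U$ be any unitary polar factor of $Q_2Q_1$. Then
\be
|\det(Q_1+U^*Q_2)|\le\det(Q_1+Q_2). \label{eq:main}
\ee
If $Q_1$ is invertible, then $\det(Q_1+U^*Q_2)$ is real and positive.
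If $Q_1$ is singular, then $U$ can be chosen so that this determinant is real and
non-negative.
\end{theorem}

The statement in \cite{aud} asserts non-negativity without mentioning a choice of
$U$. For singular $Q_1$ a choice is unavoidable: if $Q_1=0$ and $Q_2=I$, then every
unitary $U$ is a polar factor, and the determinant is $\det U^*$.
Inequality (\ref{eq:main}) needs no such choice. Applied to $pQ_1$ and
$(1-p)Q_2$ and then squared, it gives $\det D_S(p)\le\det D_H(p)$ for $0\le p\le1$
and for every choice of $U$.

Section \ref{sec:cs} recalls the one tool that we use, and Section \ref{sec:proof}
proves the theorem. In Section \ref{sec:geomean} we deduce the inequality for the
geometric mean.

\section{Cauchy--Schwarz Inequality for Determinants\label{sec:cs}}

The following lemma is classical (see, for example, \cite{sidi}). We include its proof.

\begin{lemma}\label{lem:cs}
Let $P,Q\ge0$ and let $U$ be unitary. Then
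\[
|\det(P+U^*Q)|^2\le\det(P+Q)\,\det(P+U^*QU).
\]
\end{lemma}
\textit{Proof.}
For $n\times 2n$ matrices $F$ and $G$, the Cauchy--Binet formula reads
$\det(FG^*)=\sum_J\det F_J\,\overline{\det G_J}$, where $J$ runs over all choices
of $n$ columns. The scalar Cauchy--Schwarz inequality therefore gives
\[
|\det(FG^*)|^2\le\det(GG^*)\det(FF^*).
\]
Take $F=(P^{1/2}\;\;U^*Q^{1/2})$ and $G=(P^{1/2}\;\;Q^{1/2})$.
\qed

\section{Proof of the Theorem\label{sec:proof}}

Put $C=U^*Q_2$ and $\Delta=|\det(Q_1+C)|$. Note that $CQ_1=|Q_2Q_1|\ge0$.

\textit{Invertible $Q_1$.}
The matrix
\[
T:=Q_1^{-1}C=Q_1^{-1}(CQ_1)Q_1^{-1}
\]
is positive semidefinite, so $\det(Q_1+C)=\det Q_1\det(I+T)>0$.
Since $\det(I+U^*TU)=\det(I+T)$, Lemma \ref{lem:cs} for the pair $I,T$ gives
\[
|\det(I+TU)|=|\det(I+U^*T)|\le\det(I+T).
\]
Multiplying by $|\det Q_1|$, we obtain
\be
|\det(Q_1+CU)|\le|\det(Q_1+C)|=\Delta. \label{eq:key}
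\ee
Since $CU=U^*Q_2U$, Lemma \ref{lem:cs} for the pair $Q_1,Q_2$ now gives
\be
\Delta^2\le\det(Q_1+Q_2)\det(Q_1+CU)\le\det(Q_1+Q_2)\,\Delta. \label{eq:chain}
\ee
Dividing by $\Delta$ proves (\ref{eq:main}).

\textit{Singular $Q_1$.}
We may assume that $\Delta>0$. By (\ref{eq:chain}), inequality (\ref{eq:main})
follows once (\ref{eq:key}) is known. Let $X=Q_1+\varepsilon C$. The polynomial
$\varepsilon\mapsto\det X$ does not vanish at $\varepsilon=1$, so $X$ is invertible
for all small $\varepsilon>0$. For these $\varepsilon$,
\[
X^{-1}C=X^{-1}(CQ_1+\varepsilon CC^*)(X^{-1})^*\ge0 .
\]
The derivation of (\ref{eq:key}), with $T=X^{-1}C$, thus gives
$|\det(X+CU)|\le|\det(X+C)|$. Letting $\varepsilon\to0$ yields (\ref{eq:key}).

Finally, to adjust the phase, take a unit vector $v\in\ker Q_1$ and a complex
number $z$ with $|z|=1$, and let $W=I+(z-1)vv^*$. This unitary matrix satisfies
$WQ_1=Q_1$ and $W|Q_2Q_1|=|Q_2Q_1|$. Hence $UW$ is also a polar factor of $Q_2Q_1$, and
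\[
\det(Q_1+(UW)^*Q_2)=\det(W^*(Q_1+C))=\overline z\,\det(Q_1+C),
\]
which equals $\Delta$ for a suitable $z$.
\qed

\section{Geometric Mean\label{sec:geomean}}

In \cite{aud} the inequality for the geometric mean comes first and
Theorem \ref{th:main} is deduced from it. Here we read the same substitution in the
opposite direction, using only the definition of the mean \cite{KA}.

\begin{definition}
For positive definite $A$ and $B$, set
\[
A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.
\]
For $A,B\ge0$, set
$A\#B=\lim_{\varepsilon\downarrow0}(A+\varepsilon I)\#(B+\varepsilon I)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2]{aud}}]\label{th:gm}
For all $A,B\ge0$,
\[
\det(I+A\#B)\le\det(I+A^{1/2}B^{1/2}).
\]
\end{theorem}
\textit{Proof.}
By taking limits, it suffices to treat positive definite $A$ and $B$. Let
$Q_1=A^{-1/2}$ and $Q_2=B^{1/2}$. Then
\[
Q_1^{-1}U^*Q_2=Q_1^{-1}|Q_2Q_1|Q_1^{-1}=A\#B,\qquad Q_1^{-1}Q_2=A^{1/2}B^{1/2},
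\]
so the claim is (\ref{eq:main}) divided by $\det Q_1$.
\qed

\end{document}
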